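# Pull-in Range and Pull-in Time of the Type 2 BPSK Costas Loop with Randomly Clocked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Acquisition in a Costas loop is usually analyzed as if the transmitted data had no effect on it. The low-pass filters in the two arms are then found to limit the pull-in range. This paper keeps both the filters and the data. We consider the noise-free baseband model of the BPSK loop with a PI loop filter and identical, stable, strictly proper rational arm filters. The symbol durations are independent and have a smooth positive density, as for a clock with arbitrarily weak Wiener phase noise. An exactly periodic clock is not covered. We compute a number $\gamma$, independent of the loop gain, and prove that a locally stable loop locks almost surely from every initial state if and only if $\gamma\le1$. Random data can thus make the pull-in range infinite. For $\gamma>1$ the probability that a locally stable loop locks from a large frequency error $\omega_0$ is of order $|\omega_0|^{1-\gamma}$. For $\gamma<1$ the pull-in time divided by $\omega_0^6$ has an explicit limit distribution. Sufficiently narrow-band loops with fixed damping are shown to be locally stable.

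## 1. Introduction

A Costas loop recovers the suppressed carrier of a binary phase shift keying (BPSK) signal [1]. It mixes the input with two quadrature outputs of a voltage controlled oscillator (VCO) and passes each result through a low-pass *arm filter*. The product of the filter outputs tunes the VCO through a loop filter. The basic questions about acquisition are from which states the loop reaches lock, and how long this takes.

With ideal arm filters the data cancel, and the circuit reduces to a classical phase-locked loop. With a proportional-integral (PI) loop filter such a loop has an infinite pull-in range, and its pull-in time is approximately quadratic in the frequency error. See [2], and see [3] for higher-order type 2 loops. Best, Kuznetsov, Leonov, M. Yuldashev and R. Yuldashev [4] included first-order arm filters with corner frequency $\omega_3$. By an approximate argument they obtained the finite pull-in frequency $\omega_3\sqrt{1-\omega_C/\omega_3}$, where $\omega_C$ is the corner frequency of the loop filter. They assume that the data have no influence on synchronization [4, Assumption 3].

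It is known that data can harm acquisition by causing false lock [5–8], and simulated counterexamples to that assumption appear in [9, 10]. We are not aware of an earlier criterion for global acquisition that retains both the arm filters and a nonconstant data signal.

Here such a criterion is proved for data with a randomly jittered clock. It shows that data can also help. For first-order arm filters, equiprobable symbols of mean duration $T_S$ and small jitter, a locally stable loop has an infinite pull-in range exactly when

$$\omega_3T_S+\frac{\omega_C}{\omega_3}\le7,$$

up to corrections of order $e^{-2\omega_3T_S}$ given in (16). With the data switched off, the same loop runs away from every sufficiently large frequency error. If the arm filters have relative degree at least three, local stability alone gives an infinite pull-in range under such data.

The reason is that each data transition excites a transient in the arm filters. At frequency error $\omega$ these transients produce a diffusion with variance of order $\omega^{-4}$ and a drift of order $\omega^{-5}$. This is the critical balance studied by Lamperti [11], so the ratio of the two coefficients decides whether the loop returns.

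We compute the coefficients by the method of perturbed test functions [12]. Correctors of this kind were used to build Lyapunov functions for fast oscillators and rotors in [13, 14]. Treating the random switching as a control is a standard device [15], and the Appendix uses averaging as in adaptive control [16].

### 1.1. Mathematical model of the BPSK Costas loop with data

Let $m(t)=\pm1$ be the data and $\theta$ the phase error. Both arms contain the filter $H(p)=c^\top(pI-A)^{-1}B\not\equiv0$, where $A$ is a real Hurwitz matrix and $(A,c)$ is observable. The two filter states are the real and imaginary parts of $x\in\mathbb C^n$. The loop filter is $(1+p\tau_2)/(p\tau_1)$, so $\omega_C=1/\tau_2$, and the VCO gain is $K_0$. As in [4], terms at twice the carrier frequency are omitted. The equations are

$$\dot x=Ax+Bf,\qquad \dot\theta=\omega-au,\qquad \dot\omega=-bu,\tag{1}$$

where

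$$f=me^{i\theta},\qquad z=c^\top x,\qquad u=\operatorname{Re}z\operatorname{Im}z=\tfrac12\operatorname{Im}z^2,\qquad b=\frac{K_0}{\tau_1}>0,\qquad a=b\tau_2>0.$$

The *frequency error* $\omega$ is the deviation $\Delta\omega_0$ of the carrier from the free-running VCO frequency, minus the contribution of the integrator. We write $\omega_0=\omega(0)$. For a zero initial state of the integrator, $\omega_0=\Delta\omega_0$.

**Assumption 1 (randomly clocked data).** The symbol durations $T_1,T_2,\dots$ are independent, with $\mathbb P(T_j>s)=\exp(-\int_0^sr)$. At each symbol boundary $m$ changes sign with probability $q\in(0,1]$, independently of everything else. The rate $r$ is smooth, positive on $(0,\infty)$, and satisfies $\liminf_{s\to\infty}r(s)>0$. The function $r$ and each of its derivatives are bounded and vanish at $s=0$.

Independent equiprobable symbols correspond to $q=1/2$. If the clock phase is a Brownian motion with positive drift, the durations have an inverse Gaussian density $\pi(t)\propto t^{-3/2}e^{-\alpha t-\beta/t}$. In this case $r\to\alpha$ and $r'=r(r+\pi'/\pi)$, so Assumption 1 holds however small the jitter is.

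Let $s$ be the time since the last symbol boundary. Then $(x,\theta,\omega,m,s)$ is a piecewise deterministic strong Markov process [17]. Let $W>0$ solve $A^\top W+WA=-I$. Every sufficiently large ellipsoid $\{x^*Wx\le\text{const}\}$ is forward invariant. We fix one, $\mathcal K$, that contains $x(0)$. The positive constants $C,c_1$ may depend on the loop, the data law and $\mathcal K$, and may change from line to line.

### 1.2. Definitions of lock, pull-in range and pull-in time

For every data signal, system (1) has the invariant sets

$$\mathcal S_0=\{\omega=0,\ \sin\theta=0,\ \operatorname{Im}x=0\},\qquad \mathcal S_1=\{\omega=0,\ \cos\theta=0,\ \operatorname{Re}x=0\}.$$

They replace the equilibria of the classical model. As in the usual definition of global stability [9], convergence to either set counts as synchronization.

**Definition of lock.** The loop *locks* if $\omega(t)\to0$ and $\theta(t)$ tends to a multiple of $\pi/2$.

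**Definition of local stability.** The loop is *locally stable* if the probability of lock, starting at a symbol boundary, has a positive lower bound on some neighborhood of $(x,\theta,\omega)=(0,0,0)$. This is a weak form of the hold-in property.

**Definition of pull-in range.** A deviation $\Delta\omega_0$ belongs to the *pull-in range* if the loop locks almost surely from every initial state. This is the definition of [4], read with probability one. Since the integrator state is arbitrary, the range is either empty or infinite.

**Definition of pull-in time.** Let $t_R=\inf\{t:|\omega(t)|\le R\}$. For a fixed level $\Delta\omega_L>0$, such as the lock-in frequency, the *pull-in time* is $T_P=t_{\Delta\omega_L}$.

### 1.3. Main results

Introduce the impulse response of the arm filter and its autocorrelation:

$$h(t)=c^\top e^{At}B,\qquad k(t)=\int_0^\infty h(t')h(t'+t)\,dt'.$$

Put $h_0=h(0)$, $h_1=h'(0)$ and $k_0=k(0)>0$. The data enter through

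$$T_S=\mathbb ET_1,\qquad\lambda=\frac q{T_S},\qquad S[g]=q\sum_{n\ge1}\mathbb E\,g(T_1+\dots+T_n).$$

Integrals without limits are over $(0,\infty)$. Define

$$\Xi=\frac{h_0^4}{4\lambda}-3h_0^2k_0+4\int(h_0h'+h_1h)k-16h_0S[hk],\tag{2}$$

$$\gamma=\frac{\tau_2\,\Xi+4h_0\int hk}{2k_0^2+8S[k^2]},\qquad\sigma^2=2b^2\lambda\big(k_0^2+4S[k^2]\big).\tag{3}$$

**Theorem 1 (pull-in range).** *Let Assumption 1 hold.*

*(a) The pull-in range of (1) is infinite if and only if the loop is locally stable and $\gamma\le1$.*

*(b) If the loop is locally stable, then from every initial state, almost surely, either it locks or $|\omega(t)|\to\infty$.*

*(c) If $\gamma>1$, then $\mathbb P(\text{lock})\le C|\omega_0|^{1-\gamma}$ for large $|\omega_0|$. If the loop is also locally stable, then $\mathbb P(\text{lock})\ge c_1|\omega_0|^{1-\gamma}$ for large $|\omega_0|$.*

**Theorem 2 (pull-in time).** *Let Assumption 1 hold and let $\gamma<1$. Put $\nu=(1-\gamma)/6$, and let $G_\nu$ have the density $t^{\nu-1}e^{-t}/\Gamma(\nu)$. As $|\omega_0|\to\infty$ with $x(0)$ bounded,*

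$$\frac{T_P}{\omega_0^6}\longrightarrow\frac1{18\sigma^2G_\nu}\quad\text{in distribution.}$$

Neither theorem requires a small loop gain. The next statement gives a class of locally stable loops. As usual, write $b=\omega_n^2$ and $a=2\zeta\omega_n$.

**Proposition 1 (narrow-band loops).** *Fix the arm filter, a data law satisfying Assumption 1, and the damping factor $\zeta>0$. Then the loop is locally stable for all sufficiently small $\omega_n$.*

**Proposition 2 (no data).** *If $m\equiv1$ and $h_0\ne0$, then $|\omega(t)|\to\infty$ whenever $x(0)\in\mathcal K$ and $|\omega_0|$ is sufficiently large.*

## 2. Costas loop at large frequency error

System (1) is invariant under $(x,\theta,\omega)\mapsto(\bar x,-\theta,-\omega)$. In this section we therefore take $\omega$ large and positive, and put $\varepsilon=1/\omega$.

### 2.1. Filter transients and averaging rules

The transient of the arm filters is described by

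$$y=(i\omega-A)x-Bf.$$

Between symbol boundaries, $\dot y=Ay+iauBf-ibux$. A change of sign of $m$ maps $(f,y)$ to $(-f,y+2Bf)$.

Let $\partial_\theta$ and $\partial_\omega$ be derivatives at fixed $y$, and let $\partial_y[v]$ be the real directional derivative along $v$. The derivatives at fixed $x$ are

$$D_\theta=\partial_\theta+\partial_y[-iBf],\qquad D_\omega=\partial_\omega+\partial_y[ix].$$

On functions $F(f,y,\omega,s)$ the generator of the process is

$$\mathcal A=\omega\partial_\theta+\mathcal A_0-u(aD_\theta+bD_\omega),\qquad\mathcal A_0=\partial_y[Ay]+\partial_s+r(s)(\mathcal J-1),$$

$$\mathcal JF=qF(-f,y+2Bf,\omega,0)+(1-q)F(f,y,\omega,0).$$

The symbol $O_j$ denotes a function bounded by $C\varepsilon^j(1+|y|)^j$, uniformly in $f$ and $s$. Since $x\in\mathcal K$, the quantity $\varepsilon(1+|y|)$ is bounded. Thus every $O_{j+1}$ is an $O_j$, and all of them are bounded. Also $x=O_1$.

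Let $N=\int e^{A^\top t}cc^\top e^{At}dt$. Then $A^\top N+NA=-cc^\top$ and $k(t)=B^\top Ne^{At}B$. Put

$$\eta=c^\top y,\quad\eta_1=c^\top Ay,\quad\psi=B^\top Ny,\quad w=h_0f+\eta,\quad w_1=h_1f+\eta_1.$$

From $(i\omega-A)^{-1}=-i\varepsilon-\varepsilon^2A+O(\varepsilon^3)$ we get $z=-i\varepsilon w-\varepsilon^2w_1+O_3$. Hence

$$u=\varepsilon^2u_2+\varepsilon^3\operatorname{Re}(ww_1)+O_4,\qquad u_2=-\tfrac12\operatorname{Im}w^2.\tag{4}$$

Let $\mathcal P_j$ be the class of real-valued polynomials in $f,\bar f,y,\bar y$ of degree at most $j$ in $(y,\bar y)$, whose coefficients are smooth functions of $s$, bounded together with each derivative. For $F\in\mathcal P_j$,

$$\mathcal A(\varepsilon^jF)=\varepsilon^{j-1}\partial_\theta F+\varepsilon^j\mathcal A_0F-a\varepsilon^{j+2}u_2D_\theta F+O_{j+3}.\tag{5}$$

Write $\langle F\rangle$ for the mean over $|f|=1$ at fixed $y,s$. If $\langle F\rangle=0$, let $\tilde F$ be the solution of $\partial_\theta\tilde F=F$ with zero mean. Call $F$ *flat* if its coefficients vanish at $s=0$ together with all derivatives.

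A *corrector* is a finite sum of terms $\varepsilon^jF$ with $j\ge3$ and $F\in\mathcal P_j$. We write $F_1\simeq F_2$ if $F_1-F_2=\mathcal A(\text{corrector})+O_6$.

**Lemma 1.**

*(i) If $F\in\mathcal P_5$, then $\varepsilon^5F\simeq\varepsilon^5\langle F\rangle$.*

*(ii) Let $F\in\mathcal P_j$ be flat with zero mean. For $j\ge3$, $\varepsilon^jF\simeq0$. For $j=2$, $\varepsilon^2F\simeq a\varepsilon^5\langle u_2D_\theta\tilde F\rangle$.*

*(iii) Let $F\in\mathcal P_4$ have zero mean and be independent of $s$. Then $\varepsilon^4F\simeq-\varepsilon^5qr\langle\tilde F(-f,y+2Bf)\rangle$.*

*(iv) Let $M$ be Hermitian and $g_M(t)=B^\top e^{A^\top t}Me^{At}B$. For $j=4,5$,*

$$\varepsilon^jqr\simeq\lambda\varepsilon^j,\qquad\varepsilon^jy^*My\simeq4\lambda\varepsilon^j\!\int g_M,\qquad\varepsilon^jqr\,y^*My\simeq4\lambda\varepsilon^jS[g_M].$$

*Proof.* Let $F\in\mathcal P_j$ have zero mean, with $j\ge2$. Applying (5) to $\varepsilon^{j+1}\tilde F$ gives

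$$\varepsilon^jF\simeq-\varepsilon^{j+1}\mathcal A_0\tilde F+a\varepsilon^{j+3}u_2D_\theta\tilde F.\tag{6}$$

The case $j=5$ proves (i). The case $j=4$ and (i) prove (iii), since only the sign change contributes to $\langle\mathcal A_0\tilde F\rangle$.

If $F$ is flat, then $\mathcal J\tilde F=0$. So $\mathcal A_0\tilde F$ is again flat with zero mean. Repeated use of (6), followed by (i), proves (ii).

For (iv), take $F=y^*Q(s)y+\varrho(s)\in\mathcal P_2$. The function $\mathcal A_0F-\langle\mathcal A_0F\rangle$ contains the factor $r$ and is therefore flat. By (5) and (ii), $\varepsilon^j\langle\mathcal A_0F\rangle\simeq0$ for $j\ge4$. Here

$$\langle\mathcal A_0F\rangle=y^*\big(Q'+A^\top Q+QA+r(Q(0)-Q)\big)y+4qrB^\top Q(0)B+\varrho'+r(\varrho(0)-\varrho).$$

We make three choices.

- Take $Q=0$ and $\varrho(s)=\mathbb E(T_1-s\mid T_1>s)$. Then $\varrho'=r\varrho-1$, and the expression equals $rT_S-1$.
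- Take $\varrho=0$ and $Q=\int e^{A^\top t}Me^{At}dt$. The expression equals $-y^*My+4qr\int g_M$.
- Take $\varrho=0$ and $Q(s)=\mathbb E\sum_{n\ge1}e^{A^\top\Sigma_n}Me^{A\Sigma_n}$, where $\Sigma_n$ is the time to the $n$-th future boundary, given the age $s$. Conditioning on $\Sigma_1$ and differentiating gives $Q'+A^\top Q+QA=r(Q-M-Q(0))$. The expression equals $-r\,y^*My+4rS[g_M]$.

These coefficients are bounded, and their differential equations bound their derivatives. The three relations follow in turn. ∎

### 2.2. Drift and variance of the frequency error

Put $J=2b\operatorname{Im}(k_0f^2+f\psi)$.

**Lemma 2.** *There is a smooth function $\Omega=\omega+O_2$ such that*

$$\mathcal A\Omega=\tfrac12\gamma\sigma^2\varepsilon^5+O_6.\tag{7}$$

*At a symbol boundary $\Omega$ jumps by $\varepsilon^2J+O_3$ if $m$ changes sign, and by $O_3$ otherwise. Moreover,*

$$\varepsilon^4qrJ^2\simeq\sigma^2\varepsilon^4.\tag{8}$$

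*Proof.* We first add to $\omega$ the change that the present filter transient would cause in open loop. Define

$$\ell=-B^\top N(i\omega+A)^{-1},\qquad P=x^\top Nx+2f\ell x+i\varepsilon f^2\ell B,\qquad\hat\omega=\omega-\tfrac b2\operatorname{Im}P.$$

Along (1) with $a=b=0$, direct differentiation gives $\dot P=-z^2$. A change of sign of $m$ changes $P$ by $-4f\ell x$. We obtain the exact identity

$$\mathcal A\hat\omega=\tfrac b2\,u\operatorname{Im}(aD_\theta P+bD_\omega P)+2bqr\operatorname{Im}(f\ell x).\tag{9}$$

Let $\Lambda=B^\top N(\omega^2+A^2)^{-1}$. Then $\ell x=\Lambda(Bf+y)$ and $\ell B=\Lambda(i\omega-A)B$. Using $B^\top NAB=-h_0^2/2$ and $\ell=i\varepsilon B^\top N+O(\varepsilon^2)$, we find

$$\begin{aligned}
D_\theta P&=2if\Lambda y+2\varepsilon f^2\Lambda AB=2i\varepsilon^2f\psi-\varepsilon^3h_0^2f^2+O_4,\\
D_\omega P&=-2\varepsilon^3f(k_0f+\psi)+2\varepsilon^3k_0f^2+O_4=-2\varepsilon^3f\psi+O_4,\\
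2b\operatorname{Im}(f\ell x)&=\varepsilon^2J+\varepsilon^4J_1+O_6,
\end{aligned}$$

where $J_1\in\mathcal P_1$ has zero mean. Substituting these expansions and (4) into (9) gives

$$\mathcal A\hat\omega=qr(\varepsilon^2J+\varepsilon^4J_1)+\frac{ab}2(\varepsilon^4E_1+\varepsilon^5E_2)+\frac{b^2}2\varepsilon^5E_3+O_6,\tag{10}$$

with

$$\begin{aligned}
E_1&=-\operatorname{Im}(w^2)\operatorname{Re}(f\psi),\\
E_2&=2\operatorname{Re}(ww_1)\operatorname{Re}(f\psi)+\tfrac12h_0^2\operatorname{Im}(w^2)\operatorname{Im}(f^2),\\
E_3&=\operatorname{Im}(w^2)\operatorname{Im}(f\psi).
\end{aligned}$$

*The jump terms.* We have $\tilde J=-2b\operatorname{Re}(\frac12k_0f^2+f\psi)$ and $D_\theta\psi=-ik_0f$, so $D_\theta\tilde J=2b\operatorname{Im}(f\psi)$. By Lemma 1(ii),

$$qr(\varepsilon^2J+\varepsilon^4J_1)\simeq-ab\,\varepsilon^5qr\,h_0\operatorname{Re}(\eta\bar\psi).\tag{11}$$

*The term $E_1$.* Expanding in powers of $f$ gives $E_1=-h_0\operatorname{Im}(\eta\bar\psi)+\partial_\theta U$, where

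$$U=\tfrac12\operatorname{Re}\Big[h_0^2f\bar\psi-\bar f\eta^2\bar\psi+\big(\tfrac13h_0^2f^3+h_0f^2\eta+f\eta^2\big)\psi\Big].$$

The Hermitian form $\operatorname{Im}(\eta\bar\psi)$ has $g_M=\operatorname{Im}(hk)=0$. By Lemma 1(iv) it contributes nothing.

A change of sign replaces $(f,\eta,\psi)$ by $(-f,\eta+2h_0f,\psi+2k_0f)$. After this substitution the three summands of $U$ have the means

$$-h_0^2k_0,\qquad4h_0^2k_0+2h_0\operatorname{Re}(\eta\bar\psi),\qquad0.$$

By Lemma 1(iii),

$$\varepsilon^4E_1\simeq-\varepsilon^5qr\big(3h_0^2k_0+2h_0\operatorname{Re}(\eta\bar\psi)\big).\tag{12}$$

*The terms $E_2$ and $E_3$.* By Lemma 1(i) they can be replaced by their means,

$$\langle E_2\rangle=\tfrac14h_0^4+\operatorname{Re}\big((h_0\eta_1+h_1\eta)\bar\psi\big),\qquad\langle E_3\rangle=h_0\operatorname{Re}(\eta\bar\psi).\tag{13}$$

Now insert (11)–(13) into (10) and apply Lemma 1(iv). The forms $\operatorname{Re}(\eta\bar\psi)$ and $\operatorname{Re}(\eta_1\bar\psi)$ have $g_M=hk$ and $g_M=h'k$. The result is

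$$\mathcal A\hat\omega\simeq\varepsilon^5\Big(\frac{ab\lambda}2\,\Xi+2b^2\lambda h_0\int hk\Big)=\tfrac12\gamma\sigma^2\varepsilon^5.$$

Let $\Omega$ be $\hat\omega$ minus the corrector in this relation. This proves (7). The corrector is $O_3$ both before and after a jump, which gives the statement on jumps.

Finally, $qr(J^2-\langle J^2\rangle)$ is flat and $\langle J^2\rangle=2b^2(k_0^2+|\psi|^2)$. Parts (ii) and (iv) of Lemma 1 give (8). ∎

### 2.3. Lyapunov functions

Lemma 2 lets us compare $\omega(t)$ with the diffusion whose generator is

$$\mathcal L\Phi=\frac{\sigma^2}{2\omega^4}\Big(\Phi''+\frac\gamma\omega\Phi'\Big).$$

**Lemma 3.** *Let $\Phi$ and $g>0$ be smooth on a fixed half-line. Suppose that $|g'|\le C_0\varepsilon g$ and $|\Phi^{(j)}|\le C_0\varepsilon^{j-1}g$ for $j=1,2,3$. Then for large $\omega$ there are functions $V_\pm$ of the state such that*

$$|V_\pm-\Phi(\omega)|\le Cg(\omega),\qquad\pm(\mathcal AV_\pm-\mathcal L\Phi)\le C\varepsilon^6g(\omega).$$

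*The constant $C$ and the threshold for $\omega$ depend on $\Phi$ and $g$ only through $C_0$.*

*Proof.* By (8), $\varepsilon^4qrJ^2=\sigma^2\varepsilon^4+\mathcal AZ+O_6$ for a corrector $Z$. The difference $\Omega-\omega$ is bounded, so the values of $g$ between $\omega$ and $\Omega$ are comparable. Taylor's formula and Lemma 2 give

$$\mathcal A\Phi(\Omega)=\tfrac12\gamma\sigma^2\varepsilon^5\Phi'(\omega)+\tfrac12\varepsilon^4qrJ^2\Phi''(\omega)+g\,O_6.$$

Also $\mathcal A(\Phi''Z)=\Phi''\mathcal AZ-bu\Phi'''Z$. Hence $V_0=\Phi(\Omega)-\frac12\Phi''(\omega)Z$ satisfies

$$|V_0-\Phi(\omega)|\le Cg,\qquad\mathcal AV_0=\mathcal L\Phi+g\,O_6.$$

It remains to remove the powers of $|y|$ from the error. Let $Y=(1+y^*Wy)^3$. The vector $\dot y-Ay$, the jumps of $y$ and the rate $r$ are bounded, so $\mathcal AY\le-2c_1Y+C$. Since $\dot\omega$ is bounded, for large $\omega$ we obtain

$$\mathcal A(g\varepsilon^6Y)\le g\varepsilon^6(-c_1Y+C).\tag{14}$$

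Now $|O_6|\le C\varepsilon^6Y$, and $\varepsilon^6Y$ is bounded. The functions $V_\pm=V_0\pm C_1g\varepsilon^6Y$ have the required properties when $C_1$ is large. ∎

**Lemma 4.** *Let $R$ be sufficiently large. If $\gamma\le1$, then $t_R<\infty$ almost surely. If $\gamma>1$, then*

$$c_1|\omega_0|^{1-\gamma}\le\mathbb P(t_R<\infty)\le C|\omega_0|^{1-\gamma}\qquad(|\omega_0|\ge R).$$

*Proof.* Let $\gamma\le1$. Take $\Phi=\log\log\omega$ and $g=\Phi'$. Then

$$\mathcal L\Phi=\frac{\sigma^2\varepsilon^6}2\Big(\frac{\gamma-1}{\log\omega}-\frac1{\log^2\omega}\Big).$$

For $\omega\ge R$ it follows that $V_+>0$ and $\mathcal AV_+\le-c_1\varepsilon^6/\log^2\omega$. By Dynkin's formula, $\omega$ leaves any interval $(R,R')$ in finite mean time. It leaves through $R'$ with probability at most $CV_+|_{t=0}/\log\log R'$. Let $R'\to\infty$.

Let $\gamma>1$. Take $\Phi_\pm=\omega^{1-\gamma}\mp\omega^{1/2-\gamma}$ and $g=\omega^{-\gamma}$. Then

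$$\pm\mathcal L\Phi_\pm=-\tfrac14\sigma^2\big(\gamma-\tfrac12\big)\omega^{-\gamma-11/2},$$

which dominates the error $C\omega^{-\gamma-6}$. Build $V_+$ from $\Phi_+$ and $V_-$ from $\Phi_-$. Stopped on leaving $(R,R')$, they are a supermartingale and a submartingale, and the exit time again has finite mean. Both are comparable to $\omega^{1-\gamma}$. Optional stopping and $R'\to\infty$ give the two bounds. ∎

*Proof of Proposition 2.* Repeat the calculation with $r\equiv0$. Parts (i)–(iii) of Lemma 1 remain valid, and the second choice in the proof of (iv) gives $\varepsilon^jy^*My\simeq0$. Of the terms (11)–(13), only $h_0^4/4$ remains. Thus $\dot\Omega=\frac18abh_0^4\varepsilon^5+O_6$.

By (14) with $g=1$, the function $V=\Omega-C_1\varepsilon^6Y$ satisfies $\dot V\ge c_1\varepsilon^5$ for large $\omega$. Since $V-\omega$ is bounded, a trajectory with large $\omega_0$ stays in this region, and $\omega\to\infty$. ∎

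## 3. Acquisition of the BPSK Costas loop

### 3.1. Steering the loop by the data

We now show that, for any gain, the data can lead the loop to the locked state from every point outside $\mathcal S_1$. In this section $\theta$ is taken modulo $2\pi$.

**Lemma 5.** *Let $\mathcal O$ be an open neighborhood of the two points $x=0$, $\omega=0$, $\theta\in\{0,\pi\}$. Let $\mathcal C$ be a compact set of triples $(x,\theta,\omega)$ disjoint from $\mathcal S_1$. The probability of being in $\mathcal O$ at some symbol boundary has a positive lower bound over all initial triples in $\mathcal C$ and all $m,s$.*

*Proof.* Regard $m$ in (1) as a piecewise constant control with values in $[-1,1]$. Fix an initial point outside $\mathcal S_1$, and let $\mathcal R$ be the closure of the set reachable from it. Controlled trajectories starting in $\mathcal R$ stay in $\mathcal R$. We first show that $\mathcal R$ meets $\mathcal O$. The function $\varpi=\omega-\frac b2\operatorname{Im}(x^\top Nx)$ satisfies

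$$\dot\varpi=-bm\operatorname{Im}(e^{i\theta}B^\top Nx).\tag{15}$$

*Case 1: $\varpi=\varpi_0\ne0$ at some point of $\mathcal R$.* Apply $m=0$. Then $x\to0$, while $\omega$ and $\dot\theta$ tend to $\varpi_0$. So $\mathcal R$ contains the whole circle $\{x=0,\ \omega=\varpi_0\}$.

From the point of this circle with phase $\theta$, the control $m=1$ gives

$$\varpi(t)=\varpi_0-\tfrac12bk_0t^2\sin2\theta+O(t^3).$$

Taking $\theta=\pm\pi/4$, we see that $\varpi$ attains on $\mathcal R$ all values near $\varpi_0$. The set of nonzero numbers whose circles lie in $\mathcal R$ is therefore open. It is also closed in $\mathbb R\setminus\{0\}$, so it contains $(0,\infty)$ or $(-\infty,0)$. Since $\mathcal R$ is closed, it contains $(0,0,0)$.

*Case 2: $\varpi\equiv0$ on $\mathcal R$.* By (15), $\operatorname{Im}(e^{i\theta}B^\top Nx)\equiv0$ on $\mathcal R$. The time derivative of this function is affine in $m$, with slope $k_0\sin2\theta$. Hence $\sin2\theta\equiv0$ on $\mathcal R$, and $\theta$ is constant under every control. Then $\omega=au$ and $\dot\omega=-\omega/\tau_2$. In particular, $u(t)$ does not depend on the control.

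Suppose that $\sin\theta=0$. Then $\operatorname{Im}z=c^\top e^{At}\operatorname{Im}x(0)$ for every control. Comparing $u$ for $m\equiv1$ and $m\equiv0$ gives $\operatorname{Im}z(t)\int_0^th\equiv0$. Both factors are analytic and $h\not\equiv0$, so $\operatorname{Im}z\equiv0$. Thus $\omega=0$, and observability gives $\operatorname{Im}x(0)=0$. The initial point lies in $\mathcal S_0$, and the control $m=0$ leads it into $\mathcal O$.

If $\cos\theta=0$, the same argument puts the initial point in $\mathcal S_1$, which was excluded.

*Return to random data.* We have found a control that reaches $\mathcal O$ in finite time. System (1) is affine in $m$. By rapid switching, the same is therefore achieved by a control with values $\pm1$, finitely many switches and a prescribed initial sign. Small changes of the initial point and of the durations preserve this property. The durations have a positive density and $q>0$, so such data have positive probability. A finite cover of $\mathcal C$ proves the lemma for $s=0$.

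For general $s$, the next boundary occurs within unit time with probability bounded below, because $\inf_s\int_s^{s+1}r>0$. The set $\mathcal S_1$ is invariant in both time directions. So at that boundary the state lies in a fixed compact set disjoint from $\mathcal S_1$, and the case $s=0$ applies. ∎

### 3.2. Pull-in range

*Proof of Theorem 1.* We begin with (b). System (1) is unchanged under $(\theta,m)\mapsto(\theta+\pi,-m)$, so local stability holds at both points in Lemma 5. Hence the probability of lock is at least some $p_j>0$ on each compact set

$$\mathcal C_j=\{x\in\mathcal K,\ |\omega|\le j,\ \operatorname{dist}(\cdot,\mathcal S_1)\ge1/j\},\qquad j\ge2.$$

Let $\vartheta_n$ be the first time $t\ge n$ at which the process is in $\mathcal C_j$. On $\{\vartheta_n<\infty\}$ we have $\mathbb P(\text{lock}\mid\mathcal F_{\vartheta_n})\ge p_j$. By Lévy's zero–one law, these conditional probabilities converge to the indicator of lock. So almost every trajectory that visits $\mathcal C_j$ at arbitrarily late times locks.

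A continuous trajectory that eventually leaves every $\mathcal C_j$ either approaches $\mathcal S_1$ or has $|\omega|\to\infty$. In the first case it locks by definition. This proves (b).

Lock implies $t_R<\infty$, so Lemma 4 gives the upper bound in (c). For a locally stable loop, the probability of lock is bounded below on $\{x\in\mathcal K,\ |\omega|=R\}$. The strong Markov property and Lemma 4 give the lower bound.

For (a), an infinite pull-in range implies local stability by definition, and implies $\gamma\le1$ by (c). Conversely, let $\gamma\le1$. By Lemma 4 the process almost surely visits $\{|\omega|\le R\}$ after every integer time. This excludes $|\omega|\to\infty$, and a locally stable loop then locks by (b). ∎

### 3.3. Pull-in time

*Proof of Theorem 2.* Take $\omega_0>0$. Fix $\rho\in(0,1)$ and a large $R>\Delta\omega_L$. We divide the descent at the levels $\rho\omega_0$ and $R$.

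*From $\omega_0$ to $\rho\omega_0$.* For $\kappa>0$ put

$$\Psi(\chi)=\mathbb Ee^{-\chi/G_\nu},\qquad\varphi(v)=\Psi\Big(\frac{\kappa v^6}{18\sigma^2}\Big).$$

Integrating the $t$-derivative of $t^{\nu-1}e^{-t-\chi/t}$ over $(0,\infty)$ gives $\chi\Psi''+(1-\nu)\Psi'=\Psi$. Since $1-\nu=(5+\gamma)/6$, this says that $\mathcal L\varphi=\kappa\varphi$. Thus $\Phi(\omega)=\varphi(\omega/\omega_0)$ satisfies $\mathcal L\Phi=\kappa_0\Phi$, where $\kappa_0=\kappa/\omega_0^6$.

The functions $v^j\varphi^{(j)}(v)$ are bounded. Lemma 3 therefore applies with $g=\varepsilon$, uniformly in $\omega_0$. Apply Dynkin's formula to the bounded processes $e^{-\kappa_0t}V_\pm$, stopped at $t_{\rho\omega_0}$. This gives

$$\big|\varphi(\rho)\,\mathbb Ee^{-\kappa_0t_{\rho\omega_0}}-\varphi(1)\big|\le\frac C{\rho\omega_0}+\frac C{\kappa_0(\rho\omega_0)^7}\longrightarrow0\qquad(\omega_0\to\infty).$$

*From $\rho\omega_0$ to $R$.* Choose $0<\alpha<\min(1-\gamma,6)$, and apply Lemma 3 with $\Phi=\omega^\alpha$ and $g=\omega^{\alpha-1}$. On $[R,\omega_0]$ the function $V_+$ is comparable to $\omega^\alpha$, and $\mathcal AV_+\le-c_1\omega_0^{\alpha-6}$.

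Starting from $\rho\omega_0$, the process therefore reaches $\omega_0$ before $R$ with probability at most $C\rho^\alpha$. Its mean exit time from $(R,\omega_0)$ is at most $C\rho^\alpha\omega_0^6$. For every $\delta>0$,

$$\mathbb P(t_R-t_{\rho\omega_0}>\delta\omega_0^6)\le C\rho^\alpha(1+1/\delta).$$

*From $R$ to $\Delta\omega_L$.* Let $t'$ be the first entrance time into the open set $\{|\omega|<\Delta\omega_L\}$. By Lemma 5, $\mathbb P(t'<\infty)$ is bounded below on $\{x\in\mathcal K,\ |\omega|\le R\}$. By Lemma 4 this set is visited at arbitrarily late times. The zero–one argument of Section 3.2 gives $t'<\infty$ almost surely from every state.

For $s=0$, the function $\mathbb P(t'\ge t)$ is upper semicontinuous in the initial state, by continuous dependence and Fatou's lemma. It decreases to zero as $t\to\infty$, and by Dini's theorem it does so uniformly on compact sets. The waiting time for the next boundary is tight uniformly in $s$, and $\dot\omega$ is bounded. Hence $T_P-t_R$ is tight as $\omega_0\to\infty$.

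Let $\omega_0\to\infty$, then $\rho\to0$, and then $\delta\to0$. Since $\varphi(0+)=1$, the three estimates give $\mathbb Ee^{-\kappa T_P/\omega_0^6}\to\varphi(1)$. This is the Laplace transform of $1/(18\sigma^2G_\nu)$. ∎

### 3.4. Examples: choosing the arm filters

Assumption 1 is in force in all three examples.

**Example 1 (first-order filters).** Let $H(p)=1/(1+p/\omega_3)$ and $q=1/2$, and put $\phi=\mathbb Ee^{-2\omega_3T_1}$. Then $h=2k=\omega_3e^{-\omega_3t}$ and $S[e^{-2\omega_3t}]=\phi/(2-2\phi)$. Formulas (2) and (3) give

$$\gamma=\frac{2(1-\phi)+\omega_3\tau_2\big[(1-\phi)\omega_3T_S-7-\phi\big]}{1+\phi}.$$

A locally stable loop thus has an infinite pull-in range if and only if

$$(1-\phi)\,\omega_3T_S+(1-3\phi)\frac{\omega_C}{\omega_3}\le7+\phi.\tag{16}$$

At fixed damping, $\omega_C=\omega_n/(2\zeta)$ tends to zero with $\omega_n$. By Proposition 1, all sufficiently narrow-band loops have an infinite pull-in range when $\omega_3T_S<(7+\phi)/(1-\phi)$. Their pull-in range is empty under the opposite strict inequality. By Proposition 2, without data it is empty in both cases.

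**Example 2 (a standard design).** The BPSK design in [4] places the corner frequency of the arm filters at twice the symbol rate. There $\omega_3T_S=4\pi$ and $\omega_3\tau_2=5$. For small jitter, $\gamma\approx2+5(4\pi-7)\approx29.8$. The probability of lock therefore decays at least as fast as $|\omega_0|^{-28}$.

If the corner frequency equals the symbol rate, then $\gamma\approx2-0.717\,\omega_3\tau_2$. For small jitter, a locally stable loop with $\omega_3\tau_2\ge1.4$ then locks almost surely from every state.

**Example 3 (steep filters).** If $H$ has relative degree at least three, then $h_0=h_1=0$ and $\gamma=0$. Every locally stable loop of this kind has an infinite pull-in range, and Theorem 2 holds with $\nu=1/6$. This includes all sufficiently narrow-band loops with Butterworth arm filters of order three or more.

### 3.5. Remarks on the model

Theorem 1(b) is consistent with the observation of false lock. The classical false lock states [6, 7] are tied to a periodic symbol clock. Under Assumption 1 a locally stable loop leaves them eventually, but the theorem does not say that it leaves them quickly.

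Formula (3) has a limit as the jitter tends to zero. The frequency above which our estimates apply, however, depends on the law of the durations. No claim is made for an exactly periodic clock.

Model (1) has no input noise and no limit on the VCO frequency. Even in this model acquisition from far away is slow: the pull-in time grows as $\omega_0^6$, against $\omega_0^2$ for ideal arm filters. A simulation of fixed length can therefore suggest a finite pull-in range for a loop whose range is infinite.

## Appendix. Local stability of narrow-band loops

*Proof of Proposition 1.* Let $\dot v=Av+Bm$ with $v(0)=0$, and let $d=c^\top v$ be the filtered data. Both are bounded.

The data consist of independent, identically distributed cycles between successive changes from $-1$ to $1$, and these cycles have finite mean length. So the data have a stationary ergodic version. Since the effect of $v(0)$ decays, the time averages below almost surely equal the stationary expectations.

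Let $\beta$ be the stationary mean of $d^2$. It is positive, since some derivative of $d$ jumps at every change of sign. For $L\ge1$ put

$$d_L(t)=\frac1L\int_t^{t+L}(d^2-\beta),\qquad\chi(t)=\int_0^L\Big(1-\frac{t'}L\Big)\big(d^2(t+t')-\beta\big)dt'.$$

Then $|\chi|\le CL$ and $\dot\chi=d_L-(d^2-\beta)$. By the ergodic theorem, the time average of $|d_L|$ is a deterministic number that tends to zero as $L\to\infty$.

Write $x=e^{i\theta}(v+\hat v)$ and $\xi=(\theta,\omega/\omega_n)^\top$. For $|\xi|,|\hat v|\le1$ we have $u=d^2\theta+O(|\hat v|+|\theta|^3)$, and (1) becomes

$$\dot\xi=\omega_n\big[M(d^2)\xi+O(|\hat v|+|\xi|^3)\big],\qquad M(\beta)=\begin{pmatrix}-2\zeta\beta&1\\-\beta&0\end{pmatrix},$$

$$\dot{\hat v}=A\hat v-i\dot\theta(v+\hat v)=A\hat v+\omega_nO(|\xi|+|\hat v|).$$

The matrix $M(\beta)$ is Hurwitz. Choose $\Pi>0$ with $M(\beta)^\top\Pi+\Pi M(\beta)=-I$. Then

$$M(d^2)^\top\Pi+\Pi M(d^2)=-I+(d^2-\beta)\Pi_1$$

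for a constant symmetric matrix $\Pi_1$. Consider, along each data path,

$$V=\xi^\top(\Pi+\omega_n\chi\Pi_1)\xi+\hat v^*W\hat v.$$

When $L\omega_n$ is small, $V$ is comparable to $|\xi|^2+|\hat v|^2$, and

$$\dot V\le-\omega_n\big(1-C|d_L|-CL\omega_n-C|\xi|^2\big)|\xi|^2-(1-C\omega_n)|\hat v|^2+C\omega_n|\xi||\hat v|.$$

The constants here do not depend on $L$ or $\omega_n$. Hence, while $L\omega_n$ and $V$ are sufficiently small,

$$\dot V\le\omega_n(-c_1+C|d_L|)V.\tag{17}$$

Choose $L$ so that the time average of $C|d_L|$ is less than $c_1$. Then take $\omega_n$ small. Almost surely $\int_0^t(-c_1+C|d_L|)\to-\infty$. The supremum of this integral over $t$ is therefore a finite random variable, and it does not depend on $(x,\theta,\omega)$ at time zero.

With probability at least $1/2$ this supremum is below a fixed constant. On that event, every trajectory starting in a sufficiently small fixed neighborhood of $(0,0,0)$ stays in the region where (17) holds, and $V\to0$. Such a trajectory locks. ∎
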